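\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\cB}{\mathfrak B}

\title{Reliability Functions of Quantum Soft Covering and Privacy Amplification for R\'enyi Orders $\alpha\ge2$ via an Elementary Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Qiu and Zhang determined the reliability functions of quantum soft covering with i.i.d.\ codebooks and of privacy amplification by random binning, for finite-dimensional systems under the sandwiched R\'enyi divergence of order $\alpha\in[2,\infty)$. We give a short, self-contained proof of both formulas for the same orders and rates. It rests on one deterministic trace inequality with a free parameter, obtained by truncating at a spectral level and integrating over the level. A small value of the parameter gives achievability, and a large value gives the higher-order part of the converse. The argument needs no Rosenthal inequality, no complex interpolation, and none of the Birman--Koplienko--Solomyak, Araki--Lieb--Thirring and Clarkson--McCarthy inequalities.
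\end{abstract}

\section{Introduction}\label{sec:intro}

The trace functional $A\mapsto\Tr A^\alpha$ links quantum R\'enyi divergences to moments of random matrices. For $\alpha>1$, a state $\rho$, and an operator $\sigma\ge0$ whose support contains that of $\rho$, the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
\[
D_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log Q_\alpha(\rho\|\sigma),\qquad
Q_\alpha(\rho\|\sigma):=\Tr\Bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Bigr)^\alpha .
\]
When a random protocol produces a state $\rho$ that should be close to a target $\sigma$, we measure its error by $\frac1{\alpha-1}\log\E Q_\alpha(\rho\|\sigma)$. The reliability function is the exponential rate at which this error decays with the blocklength.

To describe this rate, Li, Qiu and Zhang~\cite{LQZ} introduced the mixed-order order-two R\'enyi divergence
\[
D_2^{(\alpha)}(\rho\|\sigma):=\log\Tr\rho\,\sigma^{\frac{1-\alpha}{\alpha}}\rho\,\sigma^{-\frac1\alpha}.
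\]
For a classical-quantum (C-Q) state $\rho_{XE}$, the two divergences induce the quantities
\begin{align*}
I_\alpha(X:E)&:=D_\alpha(\rho_{XE}\|\rho_X\otimes\rho_E),&
H_\alpha(X|E)&:=-D_\alpha(\rho_{XE}\|\id_X\otimes\rho_E),\\
I_2^{(\alpha)}(X:E)&:=D_2^{(\alpha)}(\rho_{XE}\|\rho_X\otimes\rho_E),&
H_2^{(\alpha)}(X|E)&:=-D_2^{(\alpha)}(\rho_{XE}\|\id_X\otimes\rho_E).
\end{align*}
This paper gives a simpler proof of the two reliability theorems of~\cite{LQZ}. For finite-dimensional systems and every real $\alpha\ge2$, we prove the following.
\begin{enumerate}
\item A moment estimate (Sect.~\ref{sec:math}). For a sum $S$ of independent positive semidefinite matrices, the gap $\E\Tr S^\alpha-\Tr(\E S)^\alpha$ is at most a dimension-free constant times the sum of a weighted second moment and an $\alpha$-th moment of the summands. The reverse bound holds when the variance makes up a fixed fraction of that second moment. See Theorem~\ref{thm:gap}.

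\item Quantum soft covering (Sect.~\ref{sec:sc}). If $\rho_{XE}$ is not a product state, i.i.d.\ codebooks of rate $R>I_\alpha(X:E)$ have the reliability function
\[
\min\bigl\{R-I_2^{(\alpha)}(X:E),\ (\alpha-1)(R-I_\alpha(X:E))\bigr\}.
\]
See Theorem~\ref{thm:sc}, which is \cite[Theorem~11]{LQZ}.

\item Quantum privacy amplification (Sect.~\ref{sec:pa}). Independent uniform binning at a rate $0<R<H_\alpha(X|E)$ has the reliability function
\[
\min\bigl\{H_2^{(\alpha)}(X|E)-R,\ (\alpha-1)(H_\alpha(X|E)-R)\bigr\}.
\]
See Theorem~\ref{thm:pa}, which is \cite[Theorem~14]{LQZ}.
\end{enumerate}

The proof in~\cite{LQZ} passes through the centered moment $\E\Tr|S-\E S|^\alpha$. It reaches this moment by a trace inequality derived from complex interpolation and the Birman--Koplienko--Solomyak inequality. It then applies the noncommutative Rosenthal inequality~\cite{JX} and bounds the resulting square function with the Araki--Lieb--Thirring inequality. The converses need further arguments based on the Clarkson--McCarthy inequalities.

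We avoid this centered moment. Resampling one summand bounds the gap by a multiple of $\E\Tr VS^{\alpha-2}$, where $V$ is a sum of squares. The same quantity dominates the $\alpha$-th moment of the summands. Both bounds therefore come down to replacing $S$ by $\E S$ in this one expression, and Lemma~\ref{lem:key} does so with two spectral projections. Beyond the spectral theorem, the only matrix theorem needed for the reliability functions is the operator monotonicity of $x^r$ for $0<r\le1$.

\emph{Prior works.} Classical soft covering under R\'enyi divergences was analyzed in~\cite{YT}. Quantum exponent bounds were obtained in~\cite{CG} for soft covering and in~\cite{Hay15,LYH} for privacy amplification. After~\cite{LQZ}, strong converse exponents were studied in~\cite{LQZ2}, and the trace-distance reliability functions were found in~\cite{CGLQ}, again through Rosenthal inequalities. We know of no earlier proof of the two formulas above other than that of~\cite{LQZ}.

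From~\cite{LQZ} we keep the reduction to independent sums and the scalar Taylor estimates. The aim of changing the base of the power $\alpha-2$ also comes from there: it is the purpose of \cite[Theorem~7]{LQZ}. The resampling step is the exchangeable-pair argument of Mackey, Jordan, Chen, Farrell and Tropp~\cite{MJCFT}. Integrating a second-moment estimate over spectral levels is in the spirit of good-$\lambda$ inequalities; see~\cite{JOW} for noncommutative versions. We prove each of these steps in the form needed.

Section~\ref{sec:pre} fixes notation, and Sect.~\ref{sec:div} records two properties of $D_2^{(\alpha)}$. Section~\ref{sec:math} contains the main argument, which Sects.~\ref{sec:sc} and~\ref{sec:pa} apply to the two tasks. Section~\ref{sec:dis} discusses its scope. The appendix, which the main proofs do not use, recovers the explicit constants in the one-shot converses of~\cite{LQZ}.

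\section{Preliminaries}\label{sec:pre}

\subsection{Basic Notation}

Hilbert spaces are finite-dimensional, random variables take finitely many values, and $\log$ has base $2$. We write $\{A>t\}$ for the spectral projection of $A$ onto $(t,\infty)$, and set $A^0=\id$. For positive sequences, $u_n\asymp v_n$ means that $u_n/v_n$ lies between two positive constants independent of $n$.

Throughout, $\rho_{XE}=\sum_{x\in\mathcal X}P_X(x)|x\rangle\langle x|\otimes\rho_E^x$. Restricting to supports, we assume $P_X>0$ and $\rho_E>0$. We abbreviate its four information quantities to $I_\alpha$, $I_2^{(\alpha)}$, $H_\alpha$ and $H_2^{(\alpha)}$.

\subsection{From Scalars to Traces}

Let $A,B\ge0$ have orthonormal eigenbases $(e_j)$, $(f_k)$ and eigenvalues $(a_j)$, $(b_k)$. For arbitrary real functions $g,h$,
\begin{equation}\label{eq:transfer}
\Tr g(A)h(B)=\sum_{j,k}w_{jk}\,g(a_j)h(b_k),\qquad w_{jk}:=|\langle e_j|f_k\rangle|^2\ge0 .
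\end{equation}
Hence any inequality between finite sums of products $g(a)h(b)$ that holds for all $a,b\ge0$ also holds for the corresponding traces. This is the generalized Klein inequality~\cite{Petz}. By cyclicity, $(a-b)^2g(a)$ corresponds to $\Tr(A-B)^2g(A)$, and $(a-b)^2h(b)$ to $\Tr(A-B)^2h(B)$.

\section{The Mixed-Order R\'enyi Divergence}\label{sec:div}

The following facts are \cite[Propositions~1 and~3]{LQZ}. We prove the comparison with the overlap weights of~\eqref{eq:transfer}, in the manner of Nussbaum and Szko{\l}a~\cite{NS}.

\begin{proposition}[Additivity and ordering]\label{prop:order}
Let $\alpha\ge2$. On pairs consisting of a state $\rho$ and an operator $\sigma\ge0$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, both $D_\alpha$ and $D_2^{(\alpha)}$ are additive under tensor products, and $D_2^{(\alpha)}\le D_\alpha$. In particular, $I_2^{(\alpha)}\le I_\alpha$ and $H_2^{(\alpha)}\ge H_\alpha$.
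\end{proposition}

\begin{proof}
Powers and traces factor over tensor products, which gives additivity. On $\operatorname{supp}\sigma$, put $A=\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}$ and $B=\sigma^{1/\alpha}$. Then
\begin{equation}\label{eq:dictionary}
\Tr AB^{\alpha-1}=1,\qquad
\Tr A^2B^{\alpha-2}=2^{D_2^{(\alpha)}(\rho\|\sigma)},\qquad
\Tr A^\alpha=2^{(\alpha-1)D_\alpha(\rho\|\sigma)}.
\end{equation}
By~\eqref{eq:transfer}, the numbers $w_{jk}a_jb_k^{\alpha-1}$ form a probability distribution. Under it, the last two traces are the moments of $a_j/b_k$ of orders $1$ and $\alpha-1$. Jensen's inequality gives the comparison.
\end{proof}

\section{Mathematical Tools and the Main Estimate}\label{sec:math}

For $A,B\ge0$, let
\[
\cB_\alpha(A,B):=\Tr A^\alpha-\Tr B^\alpha-\alpha\Tr B^{\alpha-1}(A-B).
\]
We begin with three elementary bounds.

\begin{lemma}\label{lem:basic}
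Let $\alpha>2$, $A,B\ge0$ and $H=A-B$. Then
\begin{gather}
\cB_\alpha(A,B)\ge\max\bigl\{\Tr H^2A^{\alpha-2},\ (\alpha-1)\Tr H^2B^{\alpha-2}\bigr\},\label{eq:taylor}\\
\Tr H(A^{\alpha-1}-B^{\alpha-1})\le(\alpha-1)\Tr H^2(A^{\alpha-2}+B^{\alpha-2}),\label{eq:mean}\\
\Tr A^\alpha\le\Tr A^2B^{\alpha-2}\quad\text{if }A\le B.\label{eq:mono}
\end{gather}
\end{lemma}

\begin{proof}
By~\eqref{eq:transfer}, it suffices to prove the first two bounds for scalars. There, \eqref{eq:mean} follows from the mean value theorem. For~\eqref{eq:taylor}, use
\[
a^\alpha-b^\alpha-\alpha b^{\alpha-1}(a-b)
=\alpha(\alpha-1)(a-b)^2\int_0^1(1-u)\bigl(ua+(1-u)b\bigr)^{\alpha-2}du .
\]
Keeping only $ua$ in the last bracket gives $(a-b)^2a^{\alpha-2}$. Keeping only $(1-u)b$ gives $(\alpha-1)(a-b)^2b^{\alpha-2}$.

For~\eqref{eq:mono}, let $r=\min\{1,\alpha-2\}$. Since $0\le A\le B$ and $0<r\le1$, the L\"owner--Heinz theorem~\cite[Chapter~V]{Bhatia} gives $A^r\le B^r$. If $v$ is a unit vector with $Av=av$, Jensen's inequality yields
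\[
\langle v|B^{\alpha-2}|v\rangle\ge\langle v|B^r|v\rangle^{(\alpha-2)/r}\ge a^{\alpha-2}.
\]
Multiply by $a^2$ and sum over an eigenbasis of $A$.
\end{proof}

The next lemma is the main step. Its parameter $\varepsilon$ need not be small.

\begin{lemma}[Truncation]\label{lem:key}
Let $\alpha>2$ and $S,B\ge0$. Suppose that finitely many matrices $Y_l\ge0$ and weights $\mu_l\ge0$ satisfy $\sum_l\mu_lY_l\le S+B$, and put $V=\sum_l\mu_lY_l^2$. Then, for every $\varepsilon>0$,
\begin{equation}\label{eq:key}
\Tr VS^{\alpha-2}\le2^{\alpha-1}\Tr VB^{\alpha-2}
+2\varepsilon^{2-\alpha}\sum_l\mu_l\Tr Y_l^\alpha
+12\varepsilon\Tr(S-B)^2S^{\alpha-2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t>0$ and set
\[
\Pi=\{S>t\},\qquad P=\{B>t/2\},\qquad P^\perp=\id-P,\qquad K=P^\perp\Pi P^\perp .
\]
Note that $0\le K\le P^\perp$. Adding $(P-P^\perp)\Pi(P-P^\perp)\ge0$ to $\Pi$ gives the two-block pinching inequality $\Pi\le2P\Pi P+2K$ (cf.~\cite{Hay02}). Hence $\Pi\le2P+2K$. Also, $Y_l^2\le Y_l^2\{Y_l>\varepsilon t\}+\varepsilon tY_l$. Therefore
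\begin{align}
\Tr V\Pi&\le2\Tr VP+2\Tr VK\notag\\
&\le2\Tr VP+2\sum_l\mu_l\Tr Y_l^2\{Y_l>\varepsilon t\}+2\varepsilon t\Tr(S+B)K.\label{eq:level}
\end{align}

We estimate the last term. From $S\le t\id+(S-t)\Pi$ and $K\le P^\perp$,
\[
\Tr SK\le t\Tr\Pi P^\perp+\Tr(S-t)\Pi P^\perp=\Tr S\Pi P^\perp .
\]
From $P^\perp BP^\perp\le\frac t2P^\perp$, we get $\Tr BK\le\frac t2\Tr\Pi P^\perp$. Thus
\begin{equation}\label{eq:corner}
t\Tr(S+B)K\le t\Tr\bigl(S+\tfrac t2\bigr)\Pi P^\perp\le6\Tr(S-B)^2\Pi .
\end{equation}
By~\eqref{eq:transfer}, the second inequality need only be checked for scalars $a>t$ and $b\le t/2$. In that case $u=a-t/2$ satisfies $t/2<u\le a-b$, so $t(a+t/2)=t(u+t)\le6u^2\le6(a-b)^2$.

Insert~\eqref{eq:corner} into~\eqref{eq:level} and integrate against $(\alpha-2)t^{\alpha-3}dt$. For $T\ge0$ and $c>0$,
\[
(\alpha-2)\int_0^\infty t^{\alpha-3}\{T>ct\}\,dt=(T/c)^{\alpha-2}.
\]
So $\Pi$, $P$ and $\{Y_l>\varepsilon t\}$ integrate to $S^{\alpha-2}$, $(2B)^{\alpha-2}$ and $(Y_l/\varepsilon)^{\alpha-2}$, respectively. This gives~\eqref{eq:key}.
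\end{proof}

\begin{theorem}\label{thm:gap}
Let $\alpha\ge2$, and let $Z_1,\dots,Z_N$ be independent positive semidefinite random matrices. Put $S=\sum_iZ_i$, $B=\E S$, $G=\E\Tr S^\alpha-\Tr B^\alpha$, and
\[
\Xi=\sum_i\E\Tr Z_i^2B^{\alpha-2},\qquad
\Xi_0=\sum_i\Tr(\E Z_i)^2B^{\alpha-2},\qquad
\Theta=\sum_i\E\Tr Z_i^\alpha .
\]
If $\delta\in[0,1]$ satisfies $\Xi-\Xi_0\ge\delta\,\Xi$, then
\begin{equation}\label{eq:gap}
c_\alpha\,\delta\,(\Xi+\Theta)\le G\le C_\alpha(\Xi+\Theta),
\end{equation}
where $c_\alpha,C_\alpha\in(0,\infty)$ depend only on $\alpha$.
\end{theorem}

\begin{proof}
Independence gives $\E\Tr(S-B)^2B^{\alpha-2}=\Xi-\Xi_0$. For $\alpha=2$ we thus have $G=\Xi-\Xi_0$ and $\Theta=\Xi$, and~\eqref{eq:gap} follows.

Let $\alpha>2$. Since $G=\E\cB_\alpha(S,B)$, inequality~\eqref{eq:taylor} gives
\begin{equation}\label{eq:variance}
G\ge\E\Tr(S-B)^2S^{\alpha-2},\qquad G\ge(\alpha-1)(\Xi-\Xi_0).
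\end{equation}
Define
\[
V=\sum_i\bigl(Z_i^2+\E Z_i^2\bigr),\qquad U=\E\Tr VS^{\alpha-2}.
\]
For each outcome, apply Lemma~\ref{lem:key} to the following family: the realized matrices $Z_i$, each with weight one, and all possible values of each $Z_i$, weighted by their probabilities. Its weighted sum is $S+B$, and its weighted sum of squares is $V$. Taking expectations and using the first bound in~\eqref{eq:variance}, we obtain
\begin{equation}\label{eq:master}
U\le2^\alpha\,\Xi+4\varepsilon^{2-\alpha}\,\Theta+12\varepsilon\,G\qquad\text{for every }\varepsilon>0 .
\end{equation}

\noindent\textbf{\emph{Upper bound:}}
Let $(Z_i')$ be an independent copy of $(Z_i)$, and put $S_i=S-Z_i+Z_i'\ge0$. Exchanging $Z_i$ and $Z_i'$ preserves the joint distribution and exchanges $S$ and $S_i$. Using this symmetry before and after applying~\eqref{eq:mean}, we find
\begin{align*}
\E\Tr(S-B)S^{\alpha-1}
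&=\sum_i\E\Tr(Z_i-Z_i')S^{\alpha-1}\\
&=\frac12\sum_i\E\Tr(S-S_i)\bigl(S^{\alpha-1}-S_i^{\alpha-1}\bigr)\\
&\le(\alpha-1)\sum_i\E\Tr(Z_i-Z_i')^2S^{\alpha-2}\ \le\ 2(\alpha-1)U .
\end{align*}
The last step uses $(Z_i-Z_i')^2\le2Z_i^2+2(Z_i')^2$ and the independence of $Z_i'$ and $S$. Since $\cB_\alpha(B,S)\ge0$, it follows that
\[
G\le\alpha\,\E\Tr(S-B)S^{\alpha-1}\le2\alpha^2U .
\]
Take $\varepsilon=1/(48\alpha^2)$ in~\eqref{eq:master}. Its last term then contributes $G/2$, which we move to the left:
\[
G\le4\alpha^2\bigl(2^\alpha\,\Xi+4(48\alpha^2)^{\alpha-2}\,\Theta\bigr).
\]

\noindent\textbf{\emph{Lower bound:}}
Since $Z_i\le S$, inequality~\eqref{eq:mono} gives $\Theta\le U$. Take $\varepsilon=8^{1/(\alpha-2)}$ in~\eqref{eq:master}. Its middle term is then $\Theta/2$, which we move to the left:
\[
\Theta\le2^{\alpha+1}\,\Xi+24\cdot8^{1/(\alpha-2)}\,G .
\]
The second bound in~\eqref{eq:variance} gives $\delta\,\Xi\le G$. Hence
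\[
\delta(\Xi+\Theta)\le\bigl(1+2^{\alpha+1}+24\cdot8^{1/(\alpha-2)}\bigr)G .\qedhere
\]
\end{proof}

\section{Reliability Function of Quantum Soft Covering}\label{sec:sc}

\subsection{Problem Statement and Main Result}

A codebook $\mathcal C=(X_1,\dots,X_M)$ with independent entries of law $P_X$ produces the state $\rho_E^{\mathcal C}=\frac1M\sum_m\rho_E^{X_m}$. Its error with respect to the target $\rho_E$ is
\[
\Delta_{\rm sc}(\rho_{XE},M):=\frac1{\alpha-1}\log\E_{\mathcal C}\,Q_\alpha(\rho_E^{\mathcal C}\|\rho_E).
\]
At blocklength $n$ and rate $R$, we use $\rho_{XE}^{\otimes n}$ and $M_n=\lceil2^{nR}\rceil$.

\begin{theorem}\label{thm:sc}
Let $\alpha\in[2,\infty)$, let $\rho_{XE}\ne\rho_X\otimes\rho_E$ be a C-Q state, and let $R>I_\alpha$. Then
\[
\lim_{n\to\infty}-\frac1n\log\Delta_{\rm sc}(\rho_{XE}^{\otimes n},M_n)
=\min\bigl\{R-I_2^{(\alpha)},\ (\alpha-1)(R-I_\alpha)\bigr\}.
\]
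\end{theorem}

\begin{remark}
A product state has zero error for every codebook. This case is excluded in~\cite{LQZ} as well.
\end{remark}

\subsection{One-Shot Bounds and Reliability Function}

Here and in Sect.~\ref{sec:pa}, let
\[
A_x=\rho_E^{\frac{1-\alpha}{2\alpha}}\rho_E^x\,\rho_E^{\frac{1-\alpha}{2\alpha}},\qquad
B=\sum_xP_X(x)A_x=\rho_E^{1/\alpha},
\]
so that $\Tr B^\alpha=1$. Evaluating~\eqref{eq:dictionary} block by block gives
\begin{equation}\label{eq:positive}
2^{I_2^{(\alpha)}}=\sum_xP_X(x)\Tr A_x^2B^{\alpha-2}=1+\sum_xP_X(x)\Tr(A_x-B)^2B^{\alpha-2}.
\end{equation}
Thus $I_2^{(\alpha)}\ge0$. As $B>0$, equality forces $A_x=B$ for all $x$, so it holds only for product states.

\begin{proposition}\label{prop:sc}
Let $\alpha\ge2$ and $M\ge1$, and put $L=M^{-1}2^{I_2^{(\alpha)}}+M^{1-\alpha}2^{(\alpha-1)I_\alpha}$. Then
\[
c_\alpha\bigl(1-2^{-I_2^{(\alpha)}}\bigr)L\le\E_{\mathcal C}\,Q_\alpha(\rho_E^{\mathcal C}\|\rho_E)-1\le C_\alpha L .
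\]
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:gap} to $Z_m=A_{X_m}/M$. Then $\E S=B$ and $\Tr S^\alpha=Q_\alpha(\rho_E^{\mathcal C}\|\rho_E)$, while
\[
\Xi=M^{-1}2^{I_2^{(\alpha)}},\qquad\Xi_0=M^{-1},\qquad\Theta=M^{1-\alpha}2^{(\alpha-1)I_\alpha}.
\]
So we may take $\delta=1-2^{-I_2^{(\alpha)}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Write the error at blocklength $n$ as $\frac1{\alpha-1}\log(1+G_n)$. By~\eqref{eq:positive}, $1-2^{-nI_2^{(\alpha)}}\ge1-2^{-I_2^{(\alpha)}}>0$. Proposition~\ref{prop:sc}, additivity and $M_n\asymp2^{nR}$ therefore give
\[
G_n\asymp2^{-n(R-I_2^{(\alpha)})}+2^{-n(\alpha-1)(R-I_\alpha)} .
\]
Both terms tend to zero, because $R>I_\alpha\ge I_2^{(\alpha)}$ by Proposition~\ref{prop:order}. Hence $\log(1+G_n)\asymp G_n$, and the formula follows.
\end{proof}

\section{Reliability Function of Quantum Privacy Amplification}\label{sec:pa}

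\subsection{Problem Statement and Main Result}

Let $F:\mathcal X\to\{1,\dots,M\}$ have independent, uniformly distributed values. The key $F(X)$ and the system $E$ are then in the state
\[
\mathcal R_F(\rho_{XE})=\sum_xP_X(x)|F(x)\rangle\langle F(x)|\otimes\rho_E^x .
\]
With $\pi_M=\id/M$ denoting a uniform key, the error is
\[
\Delta_{\rm pa}(\rho_{XE},M):=\frac1{\alpha-1}\log\E_F\,Q_\alpha\bigl(\mathcal R_F(\rho_{XE})\|\pi_M\otimes\rho_E\bigr).
\]
As before, $M_n=\lceil2^{nR}\rceil$.

\begin{theorem}\label{thm:pa}
Let $\alpha\in[2,\infty)$, let $\rho_{XE}$ be a C-Q state, and let $0<R<H_\alpha$. Then
\[
\lim_{n\to\infty}-\frac1n\log\Delta_{\rm pa}(\rho_{XE}^{\otimes n},M_n)
=\min\bigl\{H_2^{(\alpha)}-R,\ (\alpha-1)(H_\alpha-R)\bigr\}.
\]
\end{theorem}

\subsection{One-Shot Bounds and Reliability Function}

\begin{proposition}\label{prop:pa}
Let $\alpha\ge2$ and $M\ge2$, and put $L=M2^{-H_2^{(\alpha)}}+M^{\alpha-1}2^{-(\alpha-1)H_\alpha}$. Then
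\[
\tfrac12c_\alpha L\le\E_F\,Q_\alpha\bigl(\mathcal R_F(\rho_{XE})\|\pi_M\otimes\rho_E\bigr)-1\le C_\alpha L .
\]
\end{proposition}

\begin{proof}
Both states are block diagonal in the key, so
\[
Q_\alpha\bigl(\mathcal R_F(\rho_{XE})\|\pi_M\otimes\rho_E\bigr)
=\frac1M\sum_{z=1}^M\Tr\Bigl(M\sum_{x:F(x)=z}P_X(x)A_x\Bigr)^\alpha .
\]
The $M$ traces have the same distribution. The expectation is therefore $\E\Tr S^\alpha$, where $S$ is the sum of the independent matrices $Z_x=M\,1_{\{F(x)=1\}}P_X(x)A_x$. We have $\E S=B$, and~\eqref{eq:dictionary} gives
\begin{align*}
\Xi&=M\sum_xP_X(x)^2\Tr A_x^2B^{\alpha-2}=M2^{-H_2^{(\alpha)}},\qquad\Xi_0=\Xi/M,\\
\Theta&=M^{\alpha-1}\sum_xP_X(x)^\alpha\Tr A_x^\alpha=M^{\alpha-1}2^{-(\alpha-1)H_\alpha}.
\end{align*}
Apply Theorem~\ref{thm:gap} with $\delta=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pa}]
Write the error at blocklength $n$ as $\frac1{\alpha-1}\log(1+G_n)$. Since $R>0$, we have $M_n\ge2$. Proposition~\ref{prop:pa} and additivity give
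\[
G_n\asymp2^{-n(H_2^{(\alpha)}-R)}+2^{-n(\alpha-1)(H_\alpha-R)} .
\]
By Proposition~\ref{prop:order}, $R<H_\alpha\le H_2^{(\alpha)}$. So $G_n\to0$ and $\log(1+G_n)\asymp G_n$, which proves the formula.
\end{proof}

\section{Conclusion and Discussion}\label{sec:dis}

Both reliability functions follow from the variance bounds~\eqref{eq:variance} and inequality~\eqref{eq:master}. The quantity $U$ on the left of~\eqref{eq:master} dominates both $G$ and $\Theta$ up to constants, and the choice of $\varepsilon$ decides which of the two is absorbed. As in~\cite{LQZ}, the bounds determine the error up to factors independent of the blocklength. We have not optimized these factors.

The method has two limits.
\begin{enumerate}
\item The weight $t^{\alpha-3}$ is integrable at zero only for $\alpha>2$, and $\alpha=2$ is an exact computation. Orders below two are not covered.
\item Resampling uses the full independence of the summands. The argument does not cover general two-universal hash families.
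\end{enumerate}

\appendix
\section{Explicit Constants in the One-Shot Converses}

The one-shot lower bounds in \cite[Proposition~13 and Theorem~16]{LQZ} have a different form from ours and carry explicit constants. The exponents do not depend on this. For completeness, we recover those bounds by another integration over levels. The telescoping step below is taken from~\cite{LQZ}, and~\eqref{eq:convex} can also be deduced from an inequality of Ricard~\cite{Ricard}.

\begin{lemma}\label{lem:centered}
In the setting of Theorem~\ref{thm:gap} with $\alpha>2$, we have $G\ge\sum_i\E\Tr|Z_i-\E Z_i|^\alpha$.
\end{lemma}

\begin{proof}
Let $A,T\ge0$ and $H=A-T$. Fix $t>0$ and put $g(x)=\max\{x-t,0\}$. For scalars,
\[
g(a)^2-g(b)^2-2g(b)(a-b)-\bigl(g(a)-g(b)\bigr)^2=2g(b)\max\{t-a,0\}\ge0 .
\]
Moreover, $g(A)-g(T)=H-W$, where $W=\min\{A,t\}-\min\{T,t\}$ lies between $-t\id$ and $t\id$. Use~\eqref{eq:transfer}, and then keep only the diagonal entries of $H-W$ in an eigenbasis of $H$:
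\[
\Tr\bigl[g(A)^2-g(T)^2-2g(T)H\bigr]\ge\Tr(H-W)^2\ge\Tr g(|H|)^2 .
\]
Integration against $\frac12\alpha(\alpha-1)(\alpha-2)t^{\alpha-3}dt$ turns $g(x)^2$ into $x^\alpha$ and $2g(x)$ into $\alpha x^{\alpha-1}$. Thus
\begin{equation}\label{eq:convex}
\cB_\alpha(A,T)\ge\Tr|A-T|^\alpha .
\end{equation}
Apply this to $(T_k,T_{k-1})$, where $T_k=\sum_{i\le k}Z_i+\sum_{i>k}\E Z_i$. The linear term has mean zero by independence. Take expectations and sum over $k$.
\end{proof}

For soft covering, Lemma~\ref{lem:centered} and the triangle inequality for the Schatten norm give $G\ge2^{1-\alpha}\Theta-M^{1-\alpha}$. For binning with $M\ge2$, the events $F(x)=1$ alone give $G\ge(1-1/M)^\alpha\Theta\ge2^{-\alpha}\Theta$. Together with the second bound in~\eqref{eq:variance}, these imply the one-shot lower bounds cited above.

\end{document}
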